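# Universal Analog Controllers from Uncalibrated Ideal Memristors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memristive controllers are usually designed around a device model and need further nonlinear or switching hardware. We show that, in ideal circuit theory, neither is necessary. Consider any continuous finite-dimensional controller with $p$ inputs and $m$ outputs, preceded by an arbitrarily fast low-pass filter. We construct a circuit of $\max(m,p)$ charge-controlled memristors, an active linear time-invariant network and a DC source. On bounded signals, and after an arbitrarily short start-up, it satisfies the controller's equations to any prescribed accuracy for all time. *The same network works for all memristors* of known polarity whose memristance obeys given smoothness bounds and a given lower bound on its initial slope. As a consequence, uniform robust stabilization by a locally Lipschitz controller is recovered up to an arbitrarily small residual error. Fewer memristors do not suffice in general, even for first-order linear plants. These are existence results: they assume exact linear components and time-invariant devices, and they do not bound the order or bandwidth of the network.

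## I. Introduction

The memristor was postulated by Chua [1] and identified in nanoscale devices by Strukov et al. [2]. Saha, Pasumarthy and Khatavkar [3] asked whether it allows modern control laws, in particular robust adaptive ones, to be built as analog circuits. They gave one such law for single-input linear plants in companion form. Their circuit surrounds the memristor with an oscillator, multipliers, comparators and switches, and it is periodically synchronized with the device. This leaves open what the memristor itself can do.

Two lines of work bear on this question.

**1) Many nonlinear elements.** Universality is known for differential analyzers [4], linear filters with polynomial readouts [5], recurrent and oscillator networks [6], [7], and diode networks [8]. There the nonlinearities are known to the designer, and their number grows with the problem or the accuracy.

**2) One nonlinear element.** A single node can emulate a network by time multiplexing. This uses a readout trained on the particular hardware [9], or feedback gains modulated in time [10]. Prescribed normal forms can be realized by scalar delay equations, but by designing a nonlinearity with several delayed arguments [11], [12].

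**Why "uncalibrated"?** Memristor parameters vary between devices, the proper window function is disputed, and the state at power-on depends on past use. An implementation theorem should therefore fix the circuit *before* the device is chosen. To our knowledge, no earlier universality theorem does so. For the device class of Section II, we prove the following.

1. With $\max(m,p)$ unknown memristors as its only nonlinear parts, a time-invariant circuit approximately implements any continuous control law on bounded signals (Theorem 1). One memristor suffices for a single-input single-output law of any order.
2. The circuit inherits uniform robust stability from a locally Lipschitz law, on a bounded region and up to an arbitrarily small residual error (Theorem 2).
3. The number $\max(m,p)$ cannot be lowered in general, even if the devices are known exactly (Theorem 3).

The proof borrows the flux–charge description of memristors [13], the Manley–Rowe relations [14], and the idea of coupling oscillators of different frequencies through a common medium [15]. It also draws on the realization of vector fields by population equations [16] and on the storage of rounded values by continuous dynamics [17]. The new step is to make the resulting dynamics independent of the device.

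Section II defines the devices and circuits. Section III builds a circuit that obeys programmable rate equations. Section IV programs it to calibrate itself and run the controller. Section V gives an example that proves sharpness.

## II. Memristor Preliminaries

An ideal charge-controlled memristor obeys
$$\dot q=i,\qquad v=M(q)\,i. \tag{1}$$
We measure $q$ from the state of the device at power-on. An unknown initial state is then part of the unknown function $M$. For $\Lambda\ge2$, let
$$\mathcal M_\Lambda=\{M\in C^3[-1,1]:\ |M^{(k)}|\le\Lambda\ \ (0\le k\le3),\ \ M'(0)\ge2/\Lambda\}.$$
The sign of $M'(0)$ only fixes the orientation of the terminals.

In a suitable unit of charge, one $\Lambda$ covers the safe-zone HP model of [3] over any compact range of parameters and interior initial states. The same is true of windowed models [18], provided the windows are bounded in $C^2$ and bounded away from zero at the initial state.

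We adopt three conventions.

1. A *circuit with $r$ memristors* consists of $r$ devices (1), indexed by $\nu$, and a linear network with constant sources:
$$\begin{aligned}\dot X&=FX+G_1y+G_2v+g_0,\\ i&=H_1X+D_1y+h_1,\\ u&=H_2X+D_2y+D_3v+h_2.\end{aligned} \tag{2}$$
All coefficients are constant, and $X=0$ is the state of rest.

2. A *controller* is given by continuous maps $f,g$:
$$\dot\xi=f(\xi,y),\qquad u=g(\xi,y),\qquad \xi(0)=0, \tag{3}$$
with $\xi\in\mathbb R^n$, $y\in\mathbb R^p$ and $u\in\mathbb R^m$. Vector norms are Euclidean.

3. Our networks contain integrators $\dot\phi_\nu=v_\nu$ and apply currents $i_\nu=\dot Q_\nu$, where $Q_\nu$ is an affine function of the other states. Then
$$\phi_\nu=\Phi_\nu(Q_\nu),\qquad \Phi_\nu(x)=\phi_\nu(0)+\int_0^{x-Q_\nu(0)}M_\nu(q)\,dq.$$
Nominally $Q_\nu(0)=\phi_\nu(0)=0$. Given $\delta>0$, all initial states close enough to the nominal one satisfy, on $[-\frac12,\frac12]$,
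$$|\Phi_\nu(0)|\le\delta^3,\qquad |\Phi_\nu^{(k)}|\le\Lambda\ \ (1\le k\le4),\qquad \Phi_\nu''(0)\ge1/\Lambda. \tag{4}$$

Only (4) is used below. We write $R_\nu,\alpha_\nu,\beta_\nu$ for the unknown first three derivatives of $\Phi_\nu$ at $0$. We continue $\Phi_\nu$ by constants outside $[-\frac12,\frac12]$, which is harmless because $|Q_\nu|$ will stay below $\frac12$.

## III. Analog Framework

Fix $\rho\ge1$ and $0<P_-<P_+$. Let $y(t)\in\mathbb R^r$ be measurable with $|y|\le\rho$. Linear filters produce
$$\tau_0\dot{\hat y}=y-\hat y,\quad \hat y(0)=0,\qquad b_\nu=\hat y_\nu+1-e^{-t/\tau_c}. \tag{5}$$
For initial states near the nominal one, the formula for $b_\nu$ holds to within $\delta$.

The charge of memristor $\nu$ will carry a bias $\delta^2b_\nu$ and an output tone of amplitude $2\delta\sqrt{P_\nu}$. It will also carry $N$ much weaker tones, called *nodes*, with intensities proportional to $J_1,\dots,J_N$.

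Let $\langle\cdot\rangle$ denote the mean over all angles, and put $Q_\nu^0=\delta^2b_\nu+2\delta\sqrt{P_\nu}\cos\psi$. The nodes see the smoothed curve $\bar\Phi_\nu(x)=\langle\Phi_\nu(Q_\nu^0+x)\rangle$. Define the following functions of $(P,b)$:
$$\bar R_\nu=\bar\Phi_\nu'(0),\qquad a=\bar\Phi_1''(0),\qquad a_3=\bar\Phi_1'''(0),$$
$$\chi_1=\Big(\frac{a_3}{2a^2}\Big)^2,\qquad \chi_2=\Big(\frac{a_3}{2a^2}+\frac1{4\Lambda-\bar R_1}\Big)^2,$$
$$s_\nu=\frac{\langle\Phi_\nu'(Q_\nu^0)\cos\psi\rangle^2}{\delta^2P_\nu},\qquad s_\nu'=\frac{4\langle\Phi_\nu(Q_\nu^0)\cos2\psi\rangle^2}{\delta^4P_\nu^2}.$$
For $|b_\nu|\le\rho+2$ and $P_\nu\in[P_-/2,2P_+]$, Taylor's formula gives
$$\begin{aligned}\bar\Phi_\nu(0)&=\delta^2\big(R_\nu b_\nu+\alpha_\nu P_\nu+O(\delta)\big),\\ \bar R_\nu&=R_\nu+\delta^2\big(\alpha_\nu b_\nu+\beta_\nu P_\nu+O(\delta)\big),\\ a&=\alpha_1+O(\delta),\qquad s_\nu,\,s_\nu'=\alpha_\nu^2+O(\delta).\end{aligned} \tag{6}$$
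The constants depend only on $\Lambda,\rho,P_\pm$. We take $\delta$ so small that $|Q_\nu^0|\le\frac14$ and $a^2,s_\nu'\ge1/(2\Lambda^2)$.

For fixed $\delta$, all these functions are Lipschitz in $(P,b)$, uniformly over the devices. Moreover, $\chi=\chi_1+\chi_2$ is the sum of the squares of two bounded numbers that differ by at least $1/(5\Lambda)$. Hence $\chi$ lies in an interval $[\chi_-,\chi_+]\subset(0,\infty)$ depending only on $\Lambda$.

A *program* consists of:

- real numbers $\lambda_k,E_{k\nu},A_{kl},B_k$, for $1\le k,l\le N$;
- a node $l(\nu)$ for each memristor;
- for each $k$ with $B_k\ne0$, two distinct nodes $k',k''$ with $B_{k'}=B_{k''}=A_{kk''}=A_{k''k}=0$.

With the shorthand $I_k=a^2J_k$, its rate equations are
$$\frac{d}{dt}\log J_k=\lambda_k+\sum_\nu E_{k\nu}\bar R_\nu+\sum_lA_{kl}I_l+B_k\big(\chi_1I_{k'}^2+\chi_2I_{k''}^2\big), \tag{7}$$
$$\tau_P\frac{d}{dt}\log P_\nu=s_\nu J_{l(\nu)}-s_\nu'P_\nu. \tag{8}$$

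**Claim 1.** *Fix $\delta$ as above, positive numbers $\tau_0,\tau_c,\tau_P,u_0,\eta$, and a program. Let $\mathcal B\subset(0,\infty)^N\times[P_-,P_+]^r$ be a compact box with an interior point $(J^0,P^0)$. Then there are a circuit (2) and a neighborhood of rest with the following property. For all devices in $\mathcal M_\Lambda$, all initial states in the neighborhood and all inputs $|y|\le\rho$, there are absolutely continuous $J,P$ that start within $\eta$ of $(J^0,P^0)$ and for which, until they reach $\partial\mathcal B$:*

1. *equations (7) and (8) hold with errors at most $\eta$;*
2. *the state is bounded, $Q_\nu=O(\delta)$ and $|u_\nu|\le u_0+O(1)$;*
3. *$u_\nu=R_\nu b_\nu+\alpha_\nu P_\nu-u_0+O(\delta)$ for $t\ge\eta$.*

*The constants in $O(\cdot)$ depend only on $\Lambda,\rho,P_\pm$.*

We prove the claim block by block. Four parameters are chosen in this order: $\sigma$ small, $\kappa$ large, $\mu$ small and $\omega$ large. Every estimate is uniform over devices and inputs.

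### A. Oscillator and Filter Block

Let $d=N+r$, let $\mathbf e_k$ be the unit vectors of $\mathbb Z^d$, and let $\Omega\in\mathbb R^d$ have rationally independent entries. Write $j=\sqrt{-1}$.

Memristor $\nu$ is connected to the oscillators $k\in\mathcal K_\nu=\{1,\dots,N,N+\nu\}$. It is also connected to band-pass filters with labels $\gamma\in\mathbb Z^d$. Each complex state below stands for two real states:
$$\begin{aligned}Q_\nu&=\delta^2b_\nu+2\operatorname{Re}\Big(\sum_{k\in\mathcal K_\nu}Z_k+\sum_\gamma W_{\nu\gamma}\Big),\\ \dot Z_k&=\Big(j\omega\Omega_k+\frac{\lambda_k}2\Big)Z_k+\sum_{\nu:\,k\in\mathcal K_\nu}\Big(j\kappa+\frac{E_{k\nu}}2\Big)\phi_\nu,\\ \dot W_{\nu\gamma}&=j\omega(\gamma\cdot\Omega)W_{\nu\gamma}+(h_{\nu\gamma}\phi_\nu-W_{\nu\gamma})/\mu,\\ \mu\dot u_\nu&=-u_\nu+\phi_\nu/\delta^2-u_0.\end{aligned} \tag{9}$$
For $k>N$ we set $\lambda_k=E_{k\nu}=0$. The following filters have gain $h_{\nu\gamma}=-jc_{\nu\gamma}/(2\kappa)$, where $k,l\le N$.

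| Device | Labels $\gamma$ | Weight $c_{\nu\gamma}$ |
|---|---|---|
| $1$ | $\mathbf e_k\pm\mathbf e_l$, if $l\ne k$ and $A_{kl}\ne0$ | $A_{kl}/(2\sigma^2)$ |
| $1$ | $2\mathbf e_k$ | $2A_{kk}/\sigma^2$ |
| $1$ | $\mathbf e_k\pm2\mathbf e_{k'}$ and $\mathbf e_k\pm2\mathbf e_{k''}$, if $B_k\ne0$ | $B_k/(2\sigma^4)$ |
| $\nu$ | $\mathbf e_{N+\nu}\pm\mathbf e_{l(\nu)}$ | $1/(2\sigma^2\tau_P)$ |
| $\nu$ | $2\mathbf e_{N+\nu}$ | $-2/(\delta^2\tau_P)$ |

We identify an entry $(-\gamma,c)$ with $(\gamma,-c)$ and add the weights of equal labels.

For each $k$ with $B_k\ne0$, device 1 also has two *reactive* filters. They have labels $\mathbf e_k\pm\mathbf e_{k''}$, real gain $1/(4\Lambda)$ and weight $0$. On each device, all labels are distinct up to sign.

The nominal initial state is $Z_k=j\sigma\sqrt{J_k^0}$ and $Z_{N+\nu}=j\delta\sqrt{P_\nu^0}$, with all other states zero. Thus $Q_\nu(0)=0$. Translating this state to the origin puts the circuit in the form (2).

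### B. Averaging

Put $z_k=Z_ke^{-j\omega\Omega_kt}$ and $w_{\nu\gamma}=W_{\nu\gamma}e^{-j\omega(\gamma\cdot\Omega)t}$. Then $Q_\nu$ is the value at $\theta=\omega\Omega t$ of
$$Q_\nu(\theta)=\delta^2b_\nu+2\operatorname{Re}\Big(\sum_{k\in\mathcal K_\nu}z_ke^{j\theta_k}+\sum_\gamma w_{\nu\gamma}e^{j\gamma\cdot\theta}\Big).$$
For every $\gamma\in\mathbb Z^d$, let $F_{\nu\gamma}(z,w,b)=\langle\Phi_\nu(Q_\nu)e^{-j\gamma\cdot\theta}\rangle$.

The true intensities are $J_k^\circ=|z_k|^2/\sigma^2$ and $P_\nu^\circ=|z_{N+\nu}|^2/\delta^2$. We work while they lie in a box $\mathcal B'$ slightly larger than $\mathcal B$. Since $\Phi_\nu$ is bounded, so are $w$ and $u$. Hence $z,b$ are Lipschitz in time with a constant independent of $\mu,\omega$, and $w,u$ are Lipschitz with a constant independent of $\omega$.

By Bessel's inequality, the vector of coefficients $F_{\nu\gamma}$ at the filter labels is $\Lambda$-Lipschitz in $w$. For large $\kappa$, all gains satisfy $|h_{\nu\gamma}|\le1/(2\Lambda)$. The map $w\mapsto hF$ is then a contraction with constant $\frac12$, and its fixed point $w^*(z,b)$ is Lipschitz.

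By Lemma 3 (Appendix B), $w$ is uniformly close to a curve $\tilde w$ that solves $\mu\dot{\tilde w}=hF(z,\tilde w,b)-\tilde w$ up to a uniformly small error. Both discrepancies vanish as $\omega\to\infty$. For large $\omega$,
$$\frac d{dt}|\tilde w-w^*|\le-\frac{|\tilde w-w^*|}{2\mu}+C,$$
with $C$ independent of $\mu,\omega$. Therefore
$$|w-w^*|\le|w(0)-w^*(0)|\,e^{-t/(2\mu)}+3C\mu. \tag{10}$$

For a signal $x$, write $[x]=\sup_{0\le t-s\le1}\big|\int_s^tx\big|$. Lemma 3 and (10) give
$$\frac d{dt}\log|z_k|^2=\lambda_k+\sum_{\nu:\,k\in\mathcal K_\nu}\Big(E_{k\nu}\operatorname{Re}\frac{F_{\nu\mathbf e_k}}{z_k}-2\kappa\operatorname{Im}\frac{F_{\nu\mathbf e_k}}{z_k}\Big)+\mathfrak r_k. \tag{11}$$
Here $F$ is evaluated at $w^*$, and $[\mathfrak r_k]$ can be made arbitrarily small by choosing $\mu$ and then $\omega$.

### C. Power Balance

The function $\Phi_\nu(Q_\nu)\,\partial Q_\nu/\partial\theta_k$ is a derivative in $\theta_k$, so it has mean zero. At $w=w^*=hF$, this is the Manley–Rowe relation
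$$\operatorname{Im}(\bar z_kF_{\nu\mathbf e_k})=\sum_\gamma\gamma_k\operatorname{Im}(h_{\nu\gamma})|F_{\nu\gamma}|^2,\qquad k\in\mathcal K_\nu.$$
The right side of (11), without $\mathfrak r_k$, therefore equals
$$\lambda_k+\sum_\nu E_{k\nu}\operatorname{Re}\frac{F_{\nu\mathbf e_k}}{z_k}+\frac1{|z_k|^2}\sum_{\nu,\gamma}\gamma_kc_{\nu\gamma}|F_{\nu\gamma}|^2. \tag{12}$$

*Remark 1:* The large unknown product $\kappa R_\nu$ shifts the frequencies of the oscillators, but it is absent from (12). This is why the resistance of the device need not be known.

### D. Small-Signal Expansion

As $\kappa\to\infty$, $w^*$ converges uniformly to the fixed point $w^\infty$ obtained by keeping only the reactive filters. It remains to evaluate (12) at $w^\infty$.

A shift of $\theta$ makes all $z_k$ positive and does not change (12). The set of reactive labels and their negatives is invariant under a sign change of any coordinate, and their gains are real and equal. By uniqueness of the fixed point, $Q_\nu$ is even in each $\theta_k$. So $|F_{\nu\gamma}|$ is invariant under sign changes of the entries of $\gamma$.

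It follows that each $\pm$ pair in the table acts only on its first oscillator. Its two contributions to the second oscillator cancel exactly.

Write $Q_\nu=Q_\nu^0+x$, where $\psi=\theta_{N+\nu}$ and $x$ depends only on $\theta_1,\dots,\theta_N$. For labels that involve only nodes, $F_{\nu\gamma}$ is a Fourier coefficient of $\bar\Phi_\nu(x)$. At $w=0$ the coefficients with reactive labels are $O(\sigma^2)$, so $w^\infty=O(\sigma^2)$.

Now expand $\bar\Phi_\nu$ to third order. For distinct nodes $k,l$, let $w_{kl}$ be the entry of $w^\infty$ on device 1 with label $\mathbf e_k+\mathbf e_l$. It is zero unless that label is reactive. We obtain
$$\begin{aligned}F_{\nu\mathbf e_k}&=\bar R_\nu z_k+O(\sigma^2),\\ F_{1,2\mathbf e_k}&=\tfrac12az_k^2+O(\sigma^3),\\ F_{1,\mathbf e_k+\mathbf e_l}&=az_kz_l+\bar R_1w_{kl}+O(\sigma^3),\\ F_{1,\mathbf e_k+2\mathbf e_l}&=\tfrac12a_3z_kz_l^2+az_lw_{kl}+O(\sigma^4).\end{aligned}$$
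The third line and the fixed-point equation give
$$w_{kk''}=\frac{az_kz_{k''}}{4\Lambda-\bar R_1}+O(\sigma^3).$$
On the other hand, $w_{kk'}=0$, and $w_{kl}=0$ whenever $A_{kl}\ne0$.

For the output tones, expansion in $x$ gives
$$\begin{aligned}F_{\nu,\mathbf e_{N+\nu}+\mathbf e_l}&=z_l\langle\Phi_\nu'(Q_\nu^0)\cos\psi\rangle+O(\sigma^2),\\ F_{\nu,2\mathbf e_{N+\nu}}&=\langle\Phi_\nu(Q_\nu^0)\cos2\psi\rangle+O(\sigma).\end{aligned}$$
Insert these expressions and the weights into (12). The result is the growth rates prescribed by (7) and (8) at $(J^\circ,P^\circ)$, up to $O(\sigma)$.

The logarithms of the true intensities thus satisfy the rate equations with residuals that are arbitrarily small in $[\cdot]$. Lemma 3(b) replaces them by uniformly close curves $\log J,\log P$ with uniformly small residuals. While $(J,P)\in\mathcal B$, the true intensities stay in the interior of $\mathcal B'$. This proves item 1.

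### E. Output Block

We can make $w^*$ as small as we wish by choosing $\sigma$ and $\kappa$. By (10), we may then assume that the nodes and filters contribute at most $\delta^3$ to $Q_\nu(\theta)$ at all times. Thus $Q_\nu=O(\delta)$, and (6) gives
$$F_{\nu0}/\delta^2=R_\nu b_\nu+\alpha_\nu P_\nu^\circ+O(\delta).$$
The main term is bounded by $O(1)$ and has a Lipschitz constant in time independent of $\mu,\omega$. Applying Lemma 3 to the last equation of (9), with $\mu$ small, gives items 2 and 3.

The initial state entered only through (4), the accuracy of (5), the initial intensities, and the smallness of $w(0)$ and $u(0)$. All estimates therefore hold on a neighborhood of the nominal state. This proves Claim 1. ∎

## IV. Control Strategy

Let $r=\max(m,p)$, and pad $y$ and $g$ with zeros to length $r$. Modify $f$ continuously for $\xi\notin[-\rho,\rho]^n$ so that $f_i=\mp1$ on the faces $\xi_i=\pm(\rho+1)$ of the cube $\Xi=[-\rho-1,\rho+1]^n$. Let $G$ bound $|g|$ on $\Xi\times[-\rho,\rho]^r$, and set
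$$u_0=G+\Lambda(\rho+1)+\Lambda^3,\qquad \bar K=2\Lambda^3u_0,$$
$$P_-=\frac1{4\Lambda^2},\qquad P_+=\Lambda^2(\bar K+2).$$

*Notations:* In this section $O(\delta)$ and $o(1)$ refer to $\delta\to0$, with bounds depending only on $f,g,\rho,\Lambda$. We assume $\tau_0\le1$.

### A. Self-Calibration

We first design an auxiliary system. It reads $\bar R$ and issues commands $K_\nu$, which will set $P_\nu\approx K_\nu/\alpha_1^2$. By (6), the reading mixes the input with three unknown constants. The system identifies them from three measurements taken before $\hat y$ has had time to grow.

Set
$$T=\delta\tau_0,\qquad \tau_c=\delta T,\qquad t_1=\delta^2T,\qquad t_2=2T,\qquad t_3=4T.$$
The state $\zeta=(\vartheta,\ell,K,\xi)$ consists of a timer, $3r$ latches, the commands and the controller state:
$$\begin{aligned}\dot\vartheta&=\min(1,2-\vartheta),\\ \dot\ell_{\nu i}&=\begin{cases}(\bar R_\nu-\ell_{\nu i})/\tau_1&\text{until }t_i,\\ \sin(\ell_{\nu i}/\delta^3)&\text{afterwards},\end{cases}\\ \tau_1\dot K_\nu&=-K_\nu+\begin{cases}1&\text{until }3T,\\ 2&\text{then until }5T,\\ K_\nu^*&\text{afterwards},\end{cases}\\ \dot\xi&=f(\xi,\tilde y).\end{aligned} \tag{13}$$
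"Until $t$" means "while $\vartheta\le t$". Each change of formula is made by linear interpolation over $\vartheta\in[t,t+t_1/4]$.

The estimates are
$$\tilde R_\nu=\ell_{\nu1},\qquad \tilde\alpha_\nu=\frac{\ell_{\nu2}-\ell_{\nu1}}{\delta^2},\qquad \tilde y_\nu=\frac{\bar R_\nu-\ell_{\nu2}-(K_\nu-1)(\ell_{\nu3}-\ell_{\nu2})}{\delta^2\tilde\alpha_\nu}.$$
As soon as they are formed, they are clipped to $[-\Lambda,\Lambda]$, $[1/\Lambda,\Lambda]$ and $[-\rho,\rho]$, respectively. Finally,
$$K_\nu^*=\frac{\tilde\alpha_1^2}{\tilde\alpha_\nu}\Big(g_\nu(\xi,\tilde y)+u_0-\tilde R_\nu(\tilde y_\nu+1)\Big)\in[1,\bar K]. \tag{14}$$

Write (13) as $\dot\zeta=S(\zeta,\bar R)$, with initial state $\zeta^0=(0,0,\mathbf 1,0)$. The map $S$ does not depend on the devices. It is continuous on $\mathcal Z\times[-\Lambda,\Lambda]^r$, where
$$\mathcal Z=[-1,3]\times[-\Lambda-1,\Lambda+1]^{3r}\times[\tfrac12,\bar K+1]^r\times\Xi.$$

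**Lemma 1.** *Fix the constant in (15). For each small $\delta$ there are $\tau_1,\eta_1\in(0,t_1/24]$ with the following property. Let $\zeta$ be an absolutely continuous curve in $\mathcal Z$, defined from a time $t_*\in[0,\eta_1]$. Suppose that $|\zeta(t_*)-\zeta^0|\le\eta_1$, that $|\dot\zeta-S(\zeta,\bar R)|\le\eta_1$, and that*
$$\bar R_\nu=R_\nu+\delta^2\big(\alpha_\nu b_\nu+\beta_\nu K_\nu/\alpha_1^2+O(\delta)\big)\qquad\text{for }t\ge t_1/4. \tag{15}$$
*Then $\zeta$ never reaches $\partial\mathcal Z$. For $t\ge6T$, we have $\tilde y=\hat y+O(\delta)$ and*
$$R_\nu b_\nu+\alpha_\nu K_\nu/\alpha_1^2-u_0=g_\nu(\xi,\hat y)+o(1). \tag{16}$$

*Proof:* The timer satisfies $|\vartheta-t|\le3\eta_1\le t_1/8$ for $t\le\frac12$, and $\vartheta\ge\frac13$ afterwards. The variables $\vartheta,K,\xi$ are pushed inward on their faces of $\mathcal Z$. A latch in its first mode stays in $[-\Lambda-\frac12,\Lambda+\frac12]$.

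Consider the three windows $|t-t_i|\le t_1/2$. On them $\hat y=O(\delta)$, so by (5), $b_\nu$ is within $O(\delta)$ of $0,1,1$, respectively. For small $\tau_1,\eta_1$, the command $K_\nu$ is within $\delta$ of $1,1,2$. Put $\beta_\nu'=\beta_\nu/\alpha_1^2$. By (15), $|\bar R_\nu-\ell_{\nu i}^*|\le C\delta^3$ on window $i$, where
$$\ell^*_{\nu1}=R_\nu+\delta^2\beta_\nu',\qquad \ell^*_{\nu2}=\ell_{\nu1}^*+\delta^2\alpha_\nu,\qquad \ell^*_{\nu3}=\ell^*_{\nu2}+\delta^2\beta_\nu'.$$

During the first quarter of its window, a latch is in its first mode. For small $\tau_1$, it ends that quarter at a distance less than $(C+1)\delta^3$ from $\ell^*_{\nu i}$. Choose
$$\ell^+\in\ell^*_{\nu i}+\delta^3[C+1,\ C+1+2\pi]\qquad\text{with }\sin(\ell^+/\delta^3)=-1.$$
Since $\tau_1\le\delta^3$, both formulas for $\dot\ell_{\nu i}$ are at most $-1$ at $\ell^+$ during the window. After the window only the sine acts. The error is less than $1$, so the latch never crosses $\ell^+$. There is a similar barrier below.

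Thus $\ell_{\nu i}=\ell^*_{\nu i}+O(\delta^3)$ for all later times, and $\zeta$ stays in the interior of $\mathcal Z$.

For $t\ge5T$ we have $b_\nu=\hat y_\nu+1+O(\delta)$. Substitution shows that $\tilde R_\nu,\tilde\alpha_\nu,\tilde y_\nu$ are within $O(\delta)$ of $R_\nu,\alpha_\nu,\hat y_\nu$. So $K_\nu^*$ is within $o(1)$ of (14) evaluated at the true values.

That true expression has a modulus of continuity in time independent of $\tau_1$, because $\xi$ and $\hat y$ have Lipschitz constants independent of $\tau_1$. For small $\tau_1$, the command $K_\nu$ follows it to within $o(1)$ from time $6T$ onward. This gives (16). ∎

### B. Programming the Rate Equations

We need a tracking property of logistic equations. It is proved in Appendix A.

**Lemma 2.** *Let $0<c_1<c_2$, $0<\Delta\le c_1/2$ and $T_0\ge0$. There are $x_->0$ and $T_1\ge T_0$, depending only on these numbers, such that the following holds for each $D$ and all sufficiently small $\tau$. Suppose that $x>0$ solves*
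$$\tau\frac d{dt}\log x=k(t)\big(x^\dagger(t)-x\big)$$
*on an interval starting at $0$, with $x(0),k(t)\in[c_1,c_2]$ and $|x^\dagger|\le c_2$. Suppose also that $|x^\dagger-x^*|\le\Delta$ for $t\ge T_0\tau$, where $x^*$ is $D$-Lipschitz with values in $[c_1,c_2]$. Then $x_-\le x\le c_2$ throughout, and $|x-x^*|\le2\Delta$ for $t\ge T_1\tau$.*

**Theorem 1.** *Let $f,g$ be continuous, $\rho\ge1$ and $\Lambda\ge2$. There is a constant $U$ with the following property. For all $\varepsilon,\tau_0\in(0,1]$, there are a network (2) with $r=\max(m,p)$ and a neighborhood $\mathcal N$ of rest such that, for all*
$$M_1,\dots,M_r\in\mathcal M_\Lambda,\qquad X(0)\in\mathcal N,\qquad\text{measurable }y\text{ with }|y|\le\rho,$$
*the following hold.*

1. *The solution exists for all $t\ge0$, $X$ is bounded, $|q_\nu|\le\varepsilon$ and $|u|\le U$.*
2. *There is a $U$-Lipschitz curve $\xi$ with $|\xi(0)|\le\varepsilon$ such that*
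$$|\dot\xi-f(\xi,\hat y)|\le\varepsilon,\qquad |u-g(\xi,\hat y)|\le\varepsilon$$
*at almost every $t\ge\varepsilon$ at which $|\xi(t)|\le\rho$. Here $\hat y$ is the filtered input (5).*

*Proof:* Choose $\delta$ small, and then $\tau_1,\eta_1$ by Lemma 1. The constant in (15) will depend only on $f,g,\rho,\Lambda$. The remaining choices are made in this order: $\tau_P$, the nodes, $\mathcal B$, a time constant $\tau$, and $\eta$.

**Step 1 (A dense space of functions).** Introduce *slow nodes* $0,1,\dots,\dim\zeta$, and encode
$$\zeta_i=\log(J_i/J_0)=\log(I_i/I_0).$$
We will keep $J_0$ in $\mathcal J=[1/(3\Lambda^2),3\Lambda^2]$. Let $\mathcal D$ be the compact set of points $((I_i)_{\rm slow},\bar R,\chi)$ with
$$\zeta\in\mathcal Z,\qquad \frac1{6\Lambda^4}\le I_0\le3\Lambda^4,\qquad |\bar R_\nu|\le\Lambda,\qquad \chi_-\le\chi\le\chi_+.$$

Let $\mathcal V$ be the smallest linear space of functions on $\mathcal D$ that contains $1,\bar R_\nu,I_i$ and contains $\chi V^2$ for each strictly positive $V\in\mathcal V$. For $V,V'\in\mathcal V$ and a large constant $c$,
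$$2\chi VV'=\chi\big((c+V+V')^2-(c+V)^2-(c+V')^2+c^2\big)\in\mathcal V.$$
Hence $\chi\mathcal V$ is an algebra. It contains $\chi$, $\chi\bar R_\nu$ and $\chi I_i$, so it separates points and vanishes nowhere. By the Stone–Weierstrass theorem it is dense in $C(\mathcal D)$, and so is $\mathcal V$.

Choose $V_0,V_i,V^\nu\in\mathcal V$ that approximate
$$-\log I_0,\qquad S_i(\zeta,\bar R)-\log I_0,\qquad K_\nu,$$
respectively, to within $\eta_1/(8\dim\zeta)$. In particular, $V^\nu>0$.

**Step 2 (The program).** These functions are built from finitely many successive expressions $\chi V^2$. Each $V$ is strictly positive and is a linear combination of $1,\bar R_\nu,I_i$ and earlier expressions. For each expression, introduce three *fast nodes* $k',k'',k$ with
$$\tau\frac d{dt}\log J_{k'}=V-I_{k'},\qquad \tau\frac d{dt}\log J_{k''}=V-I_{k''},$$
$$\tau\frac d{dt}\log J_k=\chi_1I_{k'}^2+\chi_2I_{k''}^2-I_k.$$
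Add fast nodes $l(\nu)$, and prescribe
$$\tau\frac d{dt}\log J_{l(\nu)}=V^\nu-I_{l(\nu)},\qquad \frac d{dt}\log J_i=V_i\quad(i\text{ slow}).$$
Within each $V$, $V_i$ and $V^\nu$, every earlier expression is replaced by the variable $I_k$ of its node. The resulting equations form a program (7).

The *ideal values* of $I_{k'},I_{k''},I_k,I_{l(\nu)}$ are the functions $V,V,\chi V^2,V^\nu$ on $\mathcal D$. Start the slow nodes at $J_0=1$ and $J_i=\exp\zeta_i^0$. Start the fast nodes and all $P_\nu$ at $1$.

**Step 3 (Fast nodes).** Each fast equation has the form of Lemma 2. The coefficient is $k(t)=a^2$, and $x^*$ is the ideal value divided by $a^2$. The drive $x^\dagger$ absorbs the error from Claim 1, and the only fast nodes it involves are earlier ones.

We can therefore fix the bounds $c_1,c_2$ in the order of the nodes. Next we fix the tolerances $\Delta$ in the reverse order, so that the errors of earlier nodes, together with a small enough $\eta$, meet the tolerance of each later drive. Finally we obtain $x_-$ and $T_1$ in the forward order. None of these numbers depends on $\tau$ or $D$.

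Let $\mathcal B$ have $P$-sides $[P_-,P_+]$. Let its other sides contain in their interiors these ranges of the fast nodes, and all slow values with $\zeta\in\mathcal Z$ and $J_0\in\mathcal J$.

Apply Claim 1. Let $t^*$ be the first time at which $(J,P)$, $\zeta$ or $J_0$ reaches the boundary of $\mathcal B$, $\mathcal Z$ or $\mathcal J$. Up to $t^*$, the slow nodes, $P$ and $b$ have Lipschitz constants independent of $\tau$. So do the functions $x^*$, and Lemma 2 applies for small $\tau$.

The fast nodes thus stay in the interior of their sides. They are within their tolerances after a time $t_*$ proportional to $\tau$. For small $\tau$ and $\eta$, we have $t_*\le\eta_1$ and $t_*<t^*$, and $\zeta,J_0,P$ are within $\eta_1$ of their prescribed initial values at $t_*$. If the tolerances were chosen small enough, then from $t_*$ to $t^*$,
$$|\dot\zeta-S(\zeta,\bar R)|\le\eta_1,\qquad |I_{l(\nu)}-K_\nu|\le\delta,\qquad \Big|\frac d{dt}\log J_0+\log I_0\Big|\le\eta_1. \tag{17}$$
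At the endpoints of $\mathcal J$ we have $I_0\le\frac13$ and $I_0\ge\frac32$, respectively. So $J_0$ cannot reach them.

**Step 4 (Output tones).** From time $t_*$, equation (8) has the form of Lemma 2 with $T_0=0$ and $k(t)=s_\nu'$. By (6) and (17), its drive is
$$x^\dagger=K_\nu/\alpha_1^2+O(\delta).$$
This lies in a compact subinterval of $(P_-,P_+)$, so $P_\nu$ does not reach $P_\pm$.

The Lipschitz constant of $K_\nu$ and the constants of Lemma 2 are known once $\delta$ and $\tau_1$ are fixed. We may therefore choose $\tau_P$ in advance so that
$$P_\nu=K_\nu/\alpha_1^2+O(\delta)\qquad\text{for }t\ge t_1/4. \tag{18}$$
Together with (6), this gives (15). By Lemma 1, $\zeta$ does not reach $\partial\mathcal Z$. Hence $t^*=\infty$.

**Step 5 (Conclusion).** Take $\xi$ from $\zeta$, and redefine it to equal $\xi(t_*)$ on $[0,t_*]$. Claim 1 and (16)–(18) give, for $t\ge6T$,
$$\dot\xi=f(\xi,\hat y)+o(1),\qquad u=g(\xi,\hat y)+o(1).$$
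Also $q_\nu=Q_\nu-Q_\nu(0)=O(\delta)$. The bounds on $|u|$ and $|\dot\xi|$ depend only on $f,g,\rho,\Lambda$, which defines $U$. The modified $f$ equals the original one for $|\xi|\le\rho$. Taking $\delta$ small completes the proof. ∎

*Remark 2:* The theorem bounds the error in the *equations* for all time. It needs no fading-memory or stability assumption, so it covers integrators, oscillators and adaptation laws.

*Remark 3:* The proof uses the device only through $\phi=\Phi(Q)$ and (4). It therefore applies equally to any unknown static element that satisfies (4).

### C. Closed-Loop Stability

Consider any family of plants
$$\dot x=\mathcal F(t,x,u),\qquad y=\mathcal H(t,x),$$
with a common state space.

*Assumptions:*

1. On bounded sets of $(x,u)$, the maps $\mathcal F,\mathcal H$ are bounded, $\mathcal F$ is measurable in $t$ and Lipschitz in $(x,u)$, and $\mathcal H$ is Lipschitz in $(t,x)$. The constants are uniform in time and over the family.
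2. There are a locally Lipschitz controller (3), a compact set $\mathcal A$, a number $d_0>0$ and a class-$\mathcal{KL}$ function $\varphi$ with the following property. For every plant, a closed-loop solution $(x,\xi)$ that starts at any time $s\ge0$ at distance $d\le d_0$ from $\mathcal A$ is at distance at most $\varphi(d,t-s)$ for all $t\ge s$.

Let $\mathcal A_x$ be the projection of $\mathcal A$ on the plant state.

**Theorem 2.** *Under these assumptions, for every $\Lambda\ge2$ and $\varepsilon_0\in(0,1]$ there is one network (2) with $r=\max(m,p)$ that keeps all states bounded and ensures*
$$\operatorname{dist}(x(t),\mathcal A_x)\le\varphi(d,t)+\varepsilon_0\qquad(t\ge0).$$
*This holds for all plants in the family, all devices in $\mathcal M_\Lambda$, all $X(0)$ in a neighborhood of rest, and all $x(0)$ with $d=\operatorname{dist}((x(0),0),\mathcal A)\le d_0$.*

*Proof:* Let $\mathcal C$ be the closed neighborhood of $\mathcal A$ of radius $\varphi(d_0,0)+2$. Let $\rho\ge1$ bound $|\xi|$ and $|\mathcal H|$ on $\mathcal C$. Run the circuit of Theorem 1 until $x$ leaves the projection of $\mathcal C$, and extend $y$ by zero afterwards to obtain $\xi$.

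While $(x,\xi)\in\mathcal C$, the bound $|u|\le U$ makes $y$ Lipschitz with a constant $L$ independent of $\varepsilon,\tau_0$. Thus
$$|\hat y-y|\le\rho e^{-t/\tau_0}+L\tau_0.$$

Choose $d_1\in(0,\min(d_0,\varepsilon_0)]$ with $\varphi(d_1,0)\le\varepsilon_0/2$. Then choose $T_2>0$ with $\varphi(d_0,T_2)\le d_1/2$.

On each interval $[kT_2,(k+1)T_2]$, the pair $(x,\xi)$ solves the nominal closed-loop equations with a residual of $L^1$ norm at most $C(\varepsilon+\tau_0)$. Compare it with the nominal solution from the same initial point, or from $(x(0),0)$ when $k=0$. For small $\varepsilon,\tau_0$, Gronwall's inequality keeps the two within $d_1/2$.

By induction, the distance to $\mathcal A$ is at most $d_1$ at the times $kT_2$, $k\ge1$, and at most $\varepsilon_0$ between them. On the first interval it is at most $\varphi(d,t)+d_1/2$. In particular, the solution never leaves $\mathcal C$. ∎

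## V. Example

Consider an unstable first-order plant whose input and output directions are unknown:
$$\dot x=x+\mathbf b^Tu,\qquad y=\mathbf cx,\qquad \mathbf b\in\mathbb R^m,\quad \mathbf c\in\mathbb R^p,\quad |\mathbf b|=|\mathbf c|=1. \tag{19}$$

**Theorem 3.**

*(a) For all $\Lambda\ge2$ and $d_0,\varepsilon_0>0$, one network (2) with $r=\max(m,p)$ keeps all states bounded and ensures*
$$|x(t)|\le e^{2\pi-2t}|x(0)|+\varepsilon_0.$$
*This holds for all plants (19), all devices in $\mathcal M_\Lambda$, all $|x(0)|\le d_0$ and all $X(0)$ near rest.*

*(b) For every circuit (2) with $r<\max(m,p)$, whatever its memristors, there is a plant (19) for which no nonempty open set of initial states $(x,X)$ yields only bounded solutions on $[0,\infty)$.*

*Proof:* **Step 1 (A controller).** We use a continuous gain search, in the spirit of [3], [19]. Let $\Gamma$ be a Lipschitz, $2\pi$-periodic curve of $m\times p$ matrices. Let it pass through every matrix whose only nonzero entry is $\pm4\sqrt{mp}$. For each plant, $\mathbf b^T\Gamma(\vartheta)\mathbf c\le-4$ at some $\vartheta$.

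With $L=d_0+2$ and $\xi\in\mathbb C$, take
$$\dot\xi=2j\xi+2\Big(\frac L{|\xi|}-1\Big)\xi,\qquad u=\Gamma(\log|y|+\arg\xi)\,y,\qquad \xi(0)=L.$$
Set $u=0$ at $y=0$, and modify both maps for $|\xi|<1$ to make them locally Lipschitz. A translation of $\xi$ gives the form (3).

For $x\ne0$, the variable $\vartheta=\log|x|+\arg\xi$ satisfies
$$\dot\vartheta=3+\mathbf b^T\Gamma(\vartheta)\mathbf c.$$
The right side is negative somewhere in each period, so $\vartheta(t)\le\vartheta(0)+2\pi$. Hence $|x(t)|\le e^{2\pi-2t}|x(0)|$. Also $|\xi|-L$ decays as $e^{-2t}$.

Theorem 2 applies with $\mathcal A=\{0\}\times\{|\xi|=L\}$ and $\varphi(d,t)=e^{2\pi-2t}d$. This proves (a).

**Step 2 (The case $r<p$).** The equations
$$sX=FX+G_1y,\qquad H_1X+D_1y=0$$
have more unknowns than rows. They therefore have a nonzero real polynomial solution $(X(s),y(s))$. After dividing by the greatest common divisor of its entries, we may assume that it vanishes nowhere.

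Put $u(s)=H_2X(s)+D_2y(s)$. For large $s$, $X(s)=(sI-F)^{-1}G_1y(s)$, and so $|u(s)|\le C|y(s)|$. By the intermediate value theorem, there is $s\ge1$ with
$$(s-1)|y(s)|=|u(s)|.$$
Set $x_0=|y(s)|$, and choose unit vectors with $\mathbf cx_0=y(s)$ and $\mathbf b^Tu(s)=|u(s)|$.

For this plant, adding any multiple of $e^{st}(x_0,X(s))\ne0$ to a closed-loop solution gives another solution with the same memristor currents and voltages. Every bounded solution therefore has unbounded solutions starting arbitrarily close to it.

**Step 3 (The case $r<m$).** In the same way, there is a nowhere-vanishing polynomial row vector $(\ell(s),k(s))$ with
$$\ell F+kH_2=s\ell,\qquad \ell G_2+kD_3=0.$$
Put $k'=\ell G_1+kD_2$. Again $|k'|\le C|k|$ for large $s$, so $(s-1)|k|=|k'|$ at some $s\ge1$.

Choose unit vectors with $|k|\mathbf b^T=k$ and $k'\mathbf c=|k'|$. The nonzero linear functional $V=\ell X+|k|x$ then satisfies
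$$\dot V=sV+\text{constant},$$
whatever $v$ is. Bounded solutions can start only on a hyperplane. This proves (b). ∎

## VI. Discussion

For ideal devices and bounded signals, Theorems 1–3 answer the implementation question of [3] for continuous control laws. The number of memristors needed in the worst case depends only on the numbers of inputs and outputs. It does not depend on the order or nonlinearity of the law, on the accuracy, or on whether the devices have been calibrated. No external clock, multiplier, comparator or switch is required.

From the *circuit standpoint*, the construction is far from practical. It uses many widely separated time scales, and we have not bounded its order, bandwidth or dynamic range. Calibration takes place only once, so device ageing is not covered. Neither are internal noise, leakage of the flux integrators, or memristors with switching thresholds. Quantifying these costs is the natural next problem.

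From the *control standpoint*, the stabilization obtained is practical and holds on a prescribed bounded region. We do not know whether an uncalibrated circuit can always recover exact asymptotic convergence.

## Appendix A: Proof of Lemma 2

The bound $x\le c_2$ is invariant. On $[0,T_0\tau]$, $\log x$ decreases by at most $2c_2^2T_0$. Afterwards $x^\dagger\ge c_1/2$. Hence
$$x\ge x_-:=\tfrac12c_1\exp(-2c_2^2T_0).$$

Suppose that $t\ge T_0\tau$ and $|x-x^*|\ge2\Delta$. Then $x$ moves toward $x^*$ with speed at least $c_1x_-\Delta/\tau$. For small $\tau$, this speed is at least $2D$, so $|x-x^*|$ decreases at no less than half of it. The lemma follows with
$$T_1=T_0+\frac{2c_2}{c_1x_-\Delta}.\qquad∎$$

## Appendix B: Averaging Estimates

We record two standard facts in the form used in Section III.

**Lemma 3.**

*(a) Let $\Psi(x,\theta)$ range over a uniformly bounded, equicontinuous family on the product of a compact set and a torus. Let $x(t)$ range over curves in that set with a common Lipschitz constant. If the entries of $\Omega$ are rationally independent, then, uniformly,*
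$$\big[\Psi(x(t),\omega\Omega t)-\langle\Psi(x(t),\cdot)\rangle\big]\to0\qquad(\omega\to\infty).$$

*(b) If $\dot x=G(t)+\mathfrak r(t)$, there is a curve $\tilde x$ with $\tilde x(0)=x(0)$, $|\tilde x-x|\le2[\mathfrak r]$ and $|\dot{\tilde x}-G|\le2[\mathfrak r]$.*

*Proof:* (a) Replace $\Psi$ by a Fejér mean in $\theta$, and freeze $x$ on short subintervals. Both errors can be made uniformly small, independently of $\omega$. What remains is a bounded number of integrals of $e^{j\omega(\gamma\cdot\Omega)t}$, with $\gamma\ne0$ in a fixed finite set. Each is $O(1/\omega)$.

(b) Put $Y(t)=\int_0^te^{-(t-s)}\mathfrak r(s)\,ds$ and $\tilde x=x-Y$. Then $\dot{\tilde x}=G+Y$. Integration by parts gives
$$Y(t)=e^{-t}\int_0^t\mathfrak r+\int_0^te^{-(t-s)}\Big(\int_s^t\mathfrak r\Big)\,ds.$$
Since $\big|\int_s^t\mathfrak r\big|\le(1+t-s)[\mathfrak r]$, we obtain $|Y|\le2[\mathfrak r]$. ∎
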